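# ON THE NUMBER OF SIMULTANEOUS OBSERVATIONS NEEDED TO MINIMIZE THE MEAN OF A SMOOTH RANDOM PROCESS ON A COMPACT SET

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $Y_t(x)$ be a random process depending on a vector $x$ of $k$ adjustable parameters, and let $M(x)$ be its mean. Sakrison [10] showed how the method of Kiefer and Wolfowitz [7] can minimize $M$ when the observations are dependent. His circuit drives $2k$ copies of the system, at different settings, with the same signals; we call each copy a *channel*. Fluctuations common to neighboring channels cancel, and he obtains the rate of convergence of a parametric problem. He assumes that the admissible settings fill a box and that the gradient of $M$ always points away from the minimum.

We ask what $m$ channels can accomplish when $M$ may have many local minima and every setting, tried or adopted, must lie in a given compact set $A\subset[0,1]^k$, such as a finite catalogue of designs. The sample functions are to have bounded Hölder norm of a non-integer order $\beta$. The channels are reset once per unit period and are read without error. Performance is measured by the expected excess of $M$ over its minimum after $n$ periods. No number of channels improves on the order $n^{-1/2}$ in the worst case.

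Theorem 1 determines the minimax excess for independent periods, within a factor of order $(\log n)^{1/2}$, for every such $A$ and every fixed $m$. The procedure which attains the bound chooses its trial settings in advance. It applies also to weakly dependent processes, at an added cost of order $n^{-1/2}$.

Theorems 2 and 3 evaluate the answer for sets of box dimension at most $d$. If $d>2$ and $\beta\ge d/2$, the number of channels necessary and sufficient for the rate $n^{-1/2+o(1)}$ on all such sets is

$$k^{\lceil d/2\rceil-1},$$

apart from factors depending only on $d$. Thus, for large $k$, Sakrison's $2k$ channels suffice exactly when $d\le4$. If $A$ is unrestricted, no polynomial in $k$ suffices, however large $\beta$ may be. The lower bounds hold for randomly perturbed grids. By contrast, a flat $d$-dimensional cube needs at most $\lceil d/2\rceil+1$ channels.

Several simultaneous evaluations of a convex function were studied by Agarwal, Dekel and Xiao [1] and by Duchi, Jordan, Wainwright and Wibisono [4]. For one channel and a Hölder function on a cube, the rate $n^{-\beta/(2\beta+k)}$ is known up to logarithms; see Wang, Balakrishnan and Singh [11] and Liu, Wang and Singh [9]. Eldowa and Gaillard [5] study nonconvex problems with two evaluations per round. Heinrich and Sindambiwe [6] introduced multilevel estimation of a mean function on a cube, with no limit on the number of evaluations of one sample. We use their multilevel idea, but our concern is with that limit and its dependence on the geometry of $A$.

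The form of Theorem 1 follows the modulus of continuity method described by Donoho [3] and the duality of optimal design [8]. The main step in Theorem 3 is related to the work of Bhaskara, Charikar, Moitra and Vijayaraghavan [2] on the independence of tensor products of perturbed vectors. Here the dimension stays fixed, the number of vectors tends to infinity, and all small subfamilies must be controlled at once.

**2. Notation and description of the procedure.** Let $\ell$ be the integer part of $\beta$, and for functions on $[0,1]^k$ put

$$\|f\|_\beta=\max_{|a|\le\ell}\sup_x|D^af(x)|+\max_{|a|=\ell}\sup_{x\ne x'}\frac{|D^af(x)-D^af(x')|}{|x-x'|^{\beta-\ell}}.$$

The unit ball $H$ of this norm is compact under uniform convergence. We write $\operatorname{osc}_Af=\max_Af-\min_Af$. The *cells of level $j$* are the dyadic cubes of side $2^{-j}$ which partition $[0,1]^k$. The letters $c$ and $C$ denote positive constants. They may depend on $k,m,\beta$ and on the constants in the hypotheses, but not on $n$ or otherwise on $A$.

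A channel held at $x$ during period $t$ reads

$$y_t(x)=\int_{t-1}^tY_\tau(x)\,d\tau .$$

Before each period a procedure selects a nonempty set $S_t\subset A$ of at most $m$ points, using earlier readings and independent randomization. It then reads $y_t$ on $S_t$. After $n\ge2$ periods it names a point $X\in A$. Define

$$R(n,m,A)=\inf\sup E\{M(X)-\min_AM\},\tag{1}$$

where the infimum is over procedures, the supremum is over independent and identically distributed $y_t$ with values in $H$, and $M=Ey_t$.

For a finite set $S$ let

$$\|u\|_S=\inf\{\|v\|_\beta: v=u\text{ on }S\}.$$

A *design* is a finitely supported probability distribution $\pi$ on the nonempty subsets of $A$ with at most $m$ points. Our basic quantity is

$$\omega(n,m,A)=\inf_\pi\sup\Big\{\operatorname{osc}_Au:\ u\in H,\ \sum_S\pi(S)\|u\|_S^2\le 1/n\Big\}.\tag{2}$$

Taking $u$ linear shows that $\omega\ge c\,n^{-1/2}\operatorname{diam}A$.

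To describe the procedure, put $w=\omega+1/n$, choose a design for which the supremum in (2) is at most $w$, and fix $x_0\in A$. By homogeneity, for $x\in A$,

$$|u(x)-u(x_0)|\le w\max\Big\{\|u\|_\beta,\ \Big(n\sum_S\pi(S)\|u\|_S^2\Big)^{1/2}\Big\}.$$

The maximum is a norm of the pair consisting of $u$ and its family of restrictions to the sets $S$. Extend the functional $u(x)-u(x_0)$ to all pairs by the Hahn-Banach theorem. This gives linear forms $\mu_{x,S}$, each depending only on values on $S$, such that

$$\Big|u(x)-u(x_0)-\sum_S\pi(S)\mu_{x,S}(u)\Big|\le w\|u\|_\beta,\qquad \sum_S\pi(S)\sup_{v\in H}\mu_{x,S}(v)^2\le nw^2.\tag{3}$$

Let $A'\subset A$ be finite, let $L=\log(n^2|A'|)$, and let $[z]_b$ denote $z$ truncated to $[-b,b]$. Draw $S_1,\dots,S_n$ independently from $\pi$ and form

$$\hat M(x)=\Big[\,n^{-1}\sum_{t=1}^n[\mu_{x,S_t}(y_t)]_b\Big]_2,\qquad b=nwL^{-1/2},\quad x\in A'.\tag{4}$$

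The point $X$ minimizes $\hat M$ on $A'$. Unless otherwise stated, $A'$ contains one point of $A$ from each occupied cell of the least level $j$ with $2^{-j\min(1,\beta)}\le1/n$. Then $L\le C\log n$ and $\min_{A'}M\le\min_AM+C/n$.

**3. Theorems on the rate of convergence.** We shall use the following conditions.

(i) The number $\beta>0$ is not an integer, and the $y_t$ are random elements of $H$ with a common mean $M$.

(ii) For every $j$, the set $A$ meets at most $K_02^{jd}$ cells of level $j$. Here $0<d\le k$ and $K_0\ge1$.

(iii) For all $t_0$ and $n$,

$$E\sup_{x\in A}\Big|\sum_{t=t_0+1}^{t_0+n}(y_t(x)-M(x))\Big|^2\le K_1n .$$

THEOREM 1. *Under Condition* (i), *for every nonempty compact $A\subset[0,1]^k$,*

$$c\,\omega(n,m,A)\le R(n,m,A)\le C\{\omega(n,m,A)+1/n\}(\log n)^{1/2},\tag{5}$$

*with constants depending only on $k,m,\beta$. The procedure of Section* 2 *attains the upper bound. For dependent processes satisfying* (iii) *it attains the same bound increased by $2(K_1/n)^{1/2}$.*

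Put

$$\gamma(s)=\frac{\beta}{2\beta+\max(d-2s,0)}.$$

THEOREM 2. *Assume* (i) *and* (ii). *If $r\ge0$ is an integer and $m>\binom{k+r-1}{k}$, then*

$$R(n,m,A)\le C(\log n)^2\,n^{-\gamma(\min(r,\beta))}.$$

THEOREM 3. *Assume* (i). *Let $r\ge1$ be an integer, let $2r<d\le k$ and $0<\eta<\frac12-r/d$, and suppose that*

$$1\le m\le\lfloor \eta k/(6r^2)\rfloor^{\,r}.\tag{6}$$

*For every large $n$ there is a finite set $A$ satisfying* (ii) *with*

$$R(n,m,A)\ge c\,n^{-\gamma(r+\eta d)}.$$

*Moreover, for any $\gamma'>\gamma(r+\eta d)$ there is a single compact set satisfying* (ii) *for which $R(n,m,A)\ge n^{-\gamma'}$ for infinitely many $n$.*

Let $m^*(k,d)$ be the least $m$ such that $R(n,m,A)\le n^{-1/2+o(1)}$ for every $A$ satisfying (ii).

COROLLARY. *Assume* (i), *and let $2<d\le k$.*

(a) *If $\beta\ge d/2$ and $p=\lceil d/2\rceil-1$, then*

$$c_d\,k^p\le m^*(k,d)\le\binom{k+p}{p}+1,$$

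*where $c_d>0$ depends only on $d$.*

(b) *If $\beta\ge k/2$, then $2^{\lfloor\sqrt k/7\rfloor}\le m^*(k,k)\le(3\sqrt3/2)^k+1$.*

(c) *Fix $d,\beta$ and a positive integer $r<\min(\beta,d/2)$. Suppose that $\binom{k+r-1}{k}<m=o(k^r)$ as $k\to\infty$. Given $\epsilon>0$, for all large $k$ and then all large $n$, the supremum of $R(n,m,A)$ over sets satisfying* (ii) *lies between $n^{-\gamma(r)-\epsilon}$ and $n^{-\gamma(r)+\epsilon}$.*

Some comments are in order before the proofs. The integer $r$ in Theorem 2 is an order of cancellation: the readings are combined so as to annihilate polynomials of degree less than $r$. Part (c) says that the worst-case exponent rises in steps, located where $m$ is of order $1,k,k^2,\dots$. In particular, when $\beta>1$ and $d>2$, any $o(k)$ channels give in the limit no better exponent than two.

Three matters are left unsettled. We do not decide when the logarithm in (5) is needed. We do not close the gap between the bounds in (b). Finally, we make no claim about the cost of computing the design.

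PROOF OF THEOREM 1. We begin with the upper bound. Regard $y_1,\dots,y_n\in H$ as fixed, with average $\bar y$, and fix $x\in A'$. The variables $Z_t=\mu_{x,S_t}(y_t)$ are independent. By (3), $EZ_t^2\le nw^2$, and $EZ_t$ is within $w$ of $y_t(x)-y_t(x_0)$. Truncation changes each mean by at most $nw^2/b=wL^{1/2}$.

By Bernstein's inequality, the average of the truncated variables is within

$$C(wL^{1/2}+bL/n)\le CwL^{1/2}$$

of its mean, except with probability $2e^{-L}$. The exceptional probabilities sum over $A'$ to $2/n^2$, and $|\hat M|\le2$. Hence, for any finite $A'$,

$$E\{\operatorname{osc}_{A'}(\hat M-\bar y)\}^2\le Cw^2L .\tag{7}$$

For independent and identically distributed $y_t$ the same argument applies without conditioning, and gives (7) with $M$ in place of $\bar y$. Both upper bounds now follow from

$$M(X)-\min_{A'}M\le\operatorname{osc}_{A'}(\hat M-M)\le\operatorname{osc}_{A'}(\hat M-\bar y)+2\sup_A|\bar y-M| .$$

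For the lower bound we construct one noise distribution which is unfavorable for every set of $m$ points. Let $\chi$ be infinitely differentiable, equal to one near $[-\frac12,\frac12]^k$, and zero outside $[-1,1]^k$. For a cell $Q$ of level $j$ with center $z_Q$, define

$$\psi_{Q,a}(x)=2^{-j\beta}\,\chi(2^j(x-z_Q))\,(2^j(x-z_Q))^a,\qquad |a|\le\ell .$$

Every series in these functions with coefficients in $[-1,1]$ has norm $\|\cdot\|_\beta$ at most a constant $C_0$. Indeed, the supports at one level have bounded overlap, so the sum at level $j$ has derivatives of order $i\le\ell+1$ bounded by $C2^{j(i-\beta)}$. These bounds are summable for $i\le\ell$. Since $\ell<\beta<\ell+1$, the increment of an $\ell$th derivative over a distance $\rho$ is at most

$$C\sum_j2^{j(\ell-\beta)}\min(1,2^j\rho)\le C\rho^{\beta-\ell}.$$

The next lemma is a finite form of Whitney's extension method [12].

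LEMMA 1. *If $|S|\le m$ and $u\in H$, then $u$ agrees on $S$ with a finite sum $\sum c_{Q,a}\psi_{Q,a}$ in which $\sum c_{Q,a}^2\le C\|u\|_S^2$.*

PROOF. Enumerate $S$ as $x_1,x_2,\dots$, and take $v_0=u$ on $S$ with $\|v_0\|_\beta\le2\|u\|_S$. We construct $v_i$ whose derivatives through order $\ell$ vanish at $x_1,\dots,x_i$.

For $i=1$ put $j=0$. For $i>1$, let $\rho$ be the distance in the maximum norm from $x_i$ to the nearest earlier point, and let $j$ be least with $2^{1-j}\le\rho$. In both cases

$$|D^av_{i-1}(x_i)|\le C2^{-j(\beta-|a|)}\|v_{i-1}\|_\beta,\qquad|a|\le\ell ;$$

for $i>1$ this follows from Taylor's formula at the nearest earlier point.

Let $Q$ be the cell of level $j$ containing $x_i$. Multiply the Taylor polynomial of degree $\ell$ of $v_{i-1}$ at $x_i$ by $\chi(2^j(x-z_Q))$. The product is a combination of the $\psi_{Q,a}$ with coefficients at most $C\|v_{i-1}\|_\beta$ in magnitude. It agrees with $v_{i-1}$ through order $\ell$ at $x_i$, and it vanishes near the earlier points. Subtracting it gives $v_i$, with $\|v_i\|_\beta\le C\|v_{i-1}\|_\beta$. There are at most $m$ steps, and the lemma follows.

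Let $\Xi=\sum V_{Q,a}\psi_{Q,a}$, where the $V_{Q,a}$ are independent with density $\cos^2(\pi v/2)$ on $[-1,1]$. For $u\in H$ and a constant $0<\theta\le1$, to be chosen, consider

$$y_t=(\Xi_t+\theta u)/(C_0+1),\tag{8}$$

with independent copies $\Xi_t$ of $\Xi$. These functions belong to $H$ and have mean $\theta u/(C_0+1)$.

The square root of the stated density has a square integrable derivative on the line. Its translate by $z$ therefore has inner product at least $1-Cz^2$ with it. By Lemma 1, the effect of $\theta u$ on the readings at $S$ can be reproduced by translating finitely many $V_{Q,a}$. Hellinger affinity is multiplicative over independent variables and does not decrease under a mapping. Thus the laws of the readings at $S$ under $u$ and under zero have affinity at least

$$1-C_1\theta^2\|u\|_S^2 .\tag{9}$$

Choose $\theta$ so that $8\theta C_1^{1/2}\le\frac18$.

Fix any procedure, and let $P_u$ be the law of its whole record under (8). Put $\Lambda_u=\sum_t\|u\|_{S_t}^2$. We claim that

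$$\sup_B|P_u(B)-P_0(B)|\le P_0\{\Lambda_u>8\}+\tfrac18 .\tag{10}$$

Let $l_t$ be the conditional likelihood ratio of the $t$th readings, that is, the density of the absolutely continuous part of their law under $u$ with respect to their law under zero. Let $\alpha_t$ be the conditional affinity. Let $T$ be the set of $t$ with $\sum_{s\le t}\|u\|_{S_s}^2\le8$. Whether $t\in T$ is known before the $t$th readings. Consequently

$$E_0\prod_{t\in T}(l_t^{1/2}/\alpha_t)=1,\qquad \prod_{t\in T}\alpha_t\ge1-8C_1\theta^2 .$$

For $Z=\prod_{t\in T}l_t^{1/2}$ we thus have $E_0Z\ge1-8C_1\theta^2$ and $E_0Z^2\le1$, so that $E_0(1-Z)^2\le16C_1\theta^2$. The left side of (10) equals $E_0(1-\prod_tl_t)_+$, which is at most $P_0\{\Lambda_u>8\}+2E_0|1-Z|$. This proves (10).

It remains to choose $u$. Suppose $\omega>0$, and let $U$ be the compact set of $u\in H$ with $\operatorname{osc}_Au\ge\omega/2$. By (2), for every design some $u\in U$ has $\sum\pi(S)\|u\|_S^2\le1/n$. Each function $u\mapsto\|u\|_S^2$ is continuous. The minimax theorem therefore gives, for any finite family of admissible sets $S$, a probability measure $\nu$ on $U$ with

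$$\int\|u\|_S^2\,d\nu(u)\le1/n\tag{11}$$

throughout the family. By weak compactness, one measure $\nu$ satisfies (11) for all admissible $S$. Hence $\int E_0\Lambda_u\,d\nu\le1$, and the average of the right side of (10) is at most $\frac14$. The same holds with $-u$ in place of $u$.

At any $X\in A$, the excess of $u$ over its minimum and the excess of $-u$ over its minimum add to $\operatorname{osc}_Au$. One of them is therefore at least $\omega/4$. Draw $u$ from $\nu$ and give it a random sign. Under $P_0$ the excess at $X$ is at least $\omega/4$ with probability at least $\frac12$. By (10), under the true law this probability is at least $\frac14$. Thus $R\ge\theta\omega/\{16(C_0+1)\}$, which completes the proof of Theorem 1.

PROOF OF THEOREM 2. We may assume $r\le\ell+1$. Put $s=\min(r,\beta)$ and $q=\binom{k+r-1}{k}$, the dimension of the space of polynomials of degree less than $r$. For each occupied cell $Q$ let $A_Q$ be the closure of $A\cap Q$.

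Take a basis for the restrictions of these polynomials to $A_Q$, and choose nodes $B_Q\subset A_Q$ which maximize the absolute value of the interpolation determinant. These are the classical Fekete nodes. There are at most $q$ of them, and by Cramer's rule their Lagrange functions are bounded by one on $A_Q$. Call the interpolation operator $I_Q$; it is zero when $r=0$. Define $B'_Q$ and $I'_Q$ in the same way for polynomials of degree at most $\ell$. If $Q$ has level $j$, Taylor's formula gives, on $A_Q$,

$$|v-I_Qv|\le C2^{-js}\|v\|_\beta,\qquad |v-I'_Qv|\le C2^{-j\beta}\|v\|_\beta .\tag{12}$$

Let $F_Q$ consist of $B'_Q$ and the nodes $B_{Q'}$ of the occupied children $Q'$ of $Q$. Define a design as follows. Choose a level uniformly from $0,\dots,J$, then an occupied cell $Q$ of that level uniformly, then $z\in F_Q$ uniformly. Observe $S=B_Q\cup\{z\}$, which has at most $q+1\le m$ points.

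By (ii), each set chosen at level $j$ has probability at least $c2^{-jd}/(J+1)$. Let $u$ satisfy the constraints in (2). The residual $(u-I_Qu)(z)$ depends only on the values of $u$ on $S$, so (12) gives

$$|(u-I_Qu)(z)|\le C2^{-js}\|u\|_S\le C\{(J+1)/n\}^{1/2}\,2^{j(d/2-s)} .\tag{13}$$

The values of $u$ at the nodes of level zero obey the same bound with $j=0$.

Let $x\in A$ lie in the cells $Q_0\supset\dots\supset Q_J$, and abbreviate their operators by $I_j$ and $I'_j$. Since the operators reproduce polynomials, at $x$ we have

$$u=I_0u+\sum_{j=1}^JI_j(u-I_{j-1}u)+I'_J(u-I_Ju)+(u-I'_Ju).$$

The Lagrange functions are bounded by one, so (12) and (13) yield

$$\omega(n,m,A)\le C2^{-J\beta}+C\{(J+1)/n\}^{1/2}\sum_{j=0}^J2^{j(d/2-s)} .$$

Choosing $2^{-J\beta}$ of order $n^{-\gamma(s)}$, we obtain

$$\omega(n,m,A)\le C(\log n)^{3/2}n^{-\gamma(s)} .\tag{14}$$

Theorem 2 now follows from Theorem 1.

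For comparison, we note that on a convex set $r+1$ channels give the same bound. Let $r\ge1$, fix $z_0\in A_Q$, and let $Tu$ be the Taylor polynomial of degree $r-1$ at $z_0$. The residual in (13) is a bounded combination of the numbers $(u-Tu)(z')$ with $z'\in S$. Each $Tu(z')$ is the limit, uniformly on $H$, of polynomial extrapolations from $r$ points of the segment $[z_0,z']$ as those points approach $z_0$. A design on these collinear sets of $r+1$ points therefore gives (13), up to an arbitrarily small error. We next show that a perturbed grid contains no substitute for such sets.

PROOF OF THEOREM 3. Put $g=\lfloor\eta k/(6r^2)\rfloor$. Since $R$ is nonincreasing in $m$, we may take $m=g^r$.

Select nested families of cells with $2^{\lfloor jd\rfloor}$ members at level $j$, each member having at least one selected child. This is possible because $d\le k$. Put $h=2^{-J}$ and $N=2^{\lfloor Jd\rfloor}$. In each selected cell of level $J$, choose a point uniformly from the concentric cube of side $h/3$, independently for different cells. The resulting set $A=\{x_1,\dots,x_N\}$ satisfies (ii) with $K_0=1$.

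LEMMA 2. *Let $\delta=h^rN^{-\eta}/(24m)^r$. For large $J$ the following holds with probability at least $1-3r/N$. Whenever $S\subset A$, $|S|\le m$ and $x_i\in S$, some polynomial of degree at most $r$ equals one at $x_i$, vanishes on the rest of $S$, and has a coefficient vector of Euclidean norm at most $1/\delta$.*

PROOF. Take $r$ disjoint blocks of $k'=\lfloor k/r\rfloor\ge k/(2r)$ coordinates, and write $x^{(j)}$ for the $j$th block of $x$. Define vectors of monomials by

$$\phi_0(x)=1,\qquad \phi_j(x)=\phi_{j-1}(x)\otimes(1,x^{(j)}).$$

Put $m_j=g^j$ and $\delta_j=\{hN^{-\eta/r}/(24m)\}^j$. Let $G_j$ be the event that

$$\Big\|\sum_ic_i\phi_j(x_i)\Big\|\ge\delta_j\max_i|c_i|\tag{15}$$

for all coefficient vectors with at most $m_j$ nonzero entries, the norm being Euclidean. The event $G_0$ is certain. We condition on the first $j-1$ blocks of all the points, suppose that $G_{j-1}$ holds, and show that $G_j$ fails with probability at most $3/N$.

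If (15) fails, normalize so that $\max|c_i|=1$ and round the coefficients to the nearest multiples of $1/N$. Since $\eta+r/d<\frac12$, we have $\delta_j\ge cN^{-1/2}$. For large $J$, therefore, rounding changes the sum by at most $\delta_j$. The rounded vector has $\max|c_i|=1$, has at most $m_j$ nonzero entries, and satisfies

$$\Big\|\sum_ic_i\phi_j(x_i)\Big\|\le2\delta_j .\tag{16}$$

There are at most $(3N^2)^{m_j}$ possible rounded vectors. Fix one, and put $v_i=c_i\phi_{j-1}(x_i)$. Inequality (16) implies

$$\Big\|\sum_iv_i\Big\|\le2\delta_j,\qquad \Big\|\sum_ix_{i,a}v_i\Big\|\le2\delta_j\quad\text{for each coordinate }a\text{ in block }j.\tag{17}$$

The first inequality is decided by the conditioning, and we may suppose that it holds.

Choose $i_0$ with $|c_{i_0}|=1$, and put $\xi=\delta_{j-1}/(2m)$. Select indices other than $i_0$ one at a time, requiring each new $v_i$ to lie at distance at least $\xi$ from the span of those already selected.

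At least $m_{j-1}$ indices can be selected. For if the selection stopped earlier, the first inequality in (17) would place $v_{i_0}$ within

$$2\delta_j+m\xi<\delta_{j-1}$$

of the span of at most $m_{j-1}-1$ other vectors. This contradicts $G_{j-1}$.

Keep exactly $m_{j-1}$ selected indices. Their vectors span a parallelepiped of volume at least $\xi^{m_{j-1}}$. Fix a coordinate $a$ in block $j$, and condition also on $x_{i,a}$ for the other indices. The second inequality in (17) confines the remaining coordinates to a set of volume at most $(4\delta_j/\xi)^{m_{j-1}}$. Their joint density is at most $(3/h)^{m_{j-1}}$. Hence that inequality has probability at most

$$\{12\delta_j/(h\xi)\}^{m_{j-1}}=N^{-\eta m_{j-1}/r}.$$

The $k'$ coordinates of the block are independent, and $\eta k'/r\ge3g$. Thus (16) has conditional probability at most $N^{-3m_j}$. Summing over the rounded vectors gives $(3/N)^{m_j}\le3/N$, as asserted.

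It follows that $G_r$ has probability at least $1-3r/N$. On $G_r$, each $\phi_r(x_i)$ is at distance at least $\delta_r=\delta$ from the span of any $m-1$ others. Its component orthogonal to that span, divided by the square of its length, is the required coefficient vector. This proves the lemma.

Fix a set $A$ with the property of Lemma 2, and let $\pi$ be any design on it. Some $x_i$ belongs to $S$ with probability at most $m/N$. Take a smooth function $u$ supported in the cell of $x_i$, with $u(x_i)=\epsilon$ and $\|u\|_\beta\le C\epsilon h^{-\beta}$. It vanishes at the other points of $A$, so $\operatorname{osc}_Au=\epsilon$.

If $x_i\notin S$ then $\|u\|_S=0$. If $x_i\in S$, Lemma 2 gives $\|u\|_S\le C\epsilon/\delta$. Hence

$$\omega(n,m,A)\ge c\min\{h^\beta,\ h^rN^{1/2-\eta}n^{-1/2}\}.\tag{18}$$

Choose $h$ of order $n^{-1/(2\beta+d-2r-2\eta d)}$. Both terms are then of order $n^{-\gamma(r+\eta d)}$, and Theorem 1 gives the first assertion.

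For the second, place in each cell $4^{-i}[1,2)^k$, $i=1,2,\dots$, a reduced copy of such a configuration with $J=J_i$, and adjoin the origin. The union is compact. At level $j\ge1$ it meets at most

$$1+\sum_{1\le i\le j/2}2^{(j-2i)d}\le2^{jd}$$

cells, since $d>2$.

For the $i$th copy, multiply the polynomials of Lemma 2 by a fixed smooth function equal to one on its cell and zero on the other cells and at the origin. The proof of (18) then applies to the union, with a constant depending on $i$ but not on $J_i$. Taking each $J_i$ large enough absorbs this constant into $n^{\gamma'-\gamma(r+\eta d)}$ at the corresponding value of $n$. This completes the proof of Theorem 3.

PROOF OF THE COROLLARY. For (a), apply Theorem 2 with $r=p+1$, and Theorem 3 with $r=p$ and $\eta=\frac12(\frac12-p/d)$. In the latter case $\gamma(r+\eta d)<\frac12$. The finitely many $k$ for which (6) is vacuous are covered by decreasing $c_d$.

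The lower bound in (b) is trivial for $k<49$. Otherwise take $r=\lfloor\sqrt k/7\rfloor$ and $\eta=\frac14$, so that $\lfloor\eta k/(6r^2)\rfloor\ge2$. The upper bound follows from (a), since $\binom{k+p}{p}\le(3/2)^k3^p$ and $p\le k/2$.

For (c), choose $\eta$ so small that $\gamma(r+\eta d)<\gamma(r)+\epsilon$. Then (6) holds for all large $k$, and Theorems 2 and 3 give the two bounds.

**4. An application of the theorems.** We return to the filter problem of [10]. A vector $F_t$ of observed signals enters a filter with output $Q(x,F_t)$, which is meant to approximate a signal $D_t$. For an error weighting function $W$ put

$$Y_t(x)=W[D_t-Q(x,F_t)].$$

We impose the following restrictions.

(a) The process $(D_t,F_t)$ is measurable, stationary and bounded.

(b) The functions $W$ and $Q$ are infinitely differentiable. It is not required that $W$ be convex or that $Q$ be linear in $x$.

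(c) The process is strongly mixing, with an integrable mixing coefficient.

By (a) and (b), Condition (i) holds for any non-integer $\beta$ after $Y$ is divided by a constant. By (c), the bounded processes $D^aY_t(x)$, $|a|\le k$, have covariance functions dominated by one integrable function. Condition (iii) follows on applying the Sobolev inequality

$$\sup|f|^2\le C\sum_{|a|\le k}\int_{[0,1]^k}|D^af|^2$$

to $f=\sum_t(y_t-M)$. Our upper bounds therefore apply to any compact set of realizable filters. The lower bounds concern the whole class $H$; a particular filter of known structure may be easier to adjust.

When the channels are in service during the adjustment, poor trial settings have a cost. The next theorem shows that the worst-case number of channels is unaffected.

THEOREM 4. *Assume* (i)–(iii), *let $r\ge0$ be an integer with $m>\binom{k+r-1}{k}$, and put $\gamma=\gamma(\min(r,\beta))$. For each $n\ge2$ there is a procedure with*

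$$\frac1n\sum_{t=1}^nE\Big\{\max_{x\in S_t}M(x)-\min_AM\Big\}\le C(\log n)^3n^{-\gamma}.\tag{19}$$

*For any procedure, the supremum of the left side over independent and identically distributed sequences in $H$ is at least $R(n,m,A)$.*

PROOF. The last statement follows by taking for $X$ a setting used in a randomly chosen period.

For (19) we use the familiar device of successive elimination. Start with the set $A_1=A'$ of Section 2. Stage $i$ lasts $n_i=2^i$ periods, the last stage being cut off at time $n$. In stage $i$ form the estimate (4) from that stage's readings, with $A_i$ in place of both $A$ and $A'$. Call it $\hat M_i$, and put $e_i=\operatorname{osc}_{A_i}(\hat M_i-M)$.

Every subset of $A$ satisfies (ii). Also, (7) holds conditionally on the entire signal sequence and the earlier randomization. Thus (7), (14) and (iii) give

$$Ee_i^2\le\epsilon_i^2,\qquad \epsilon_i=C(\log n)^2n_i^{-\gamma}.$$

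Let $A_{i+1}$ consist of the points of $A_i$ at which $\hat M_i$ exceeds its minimum by at most $\tau_i=\epsilon_i(n/n_i)^{1/2}$.

If $e_i\le\tau_i$, a minimizer of $M$ on $A_i$ is retained. In any case a minimizer of $\hat M_i$ is retained, and it loses at most $e_i$. Therefore

$$\min_{A_{i+1}}M\le\min_{A_i}M+e_i^2/\tau_i,\qquad \max_{A_{i+1}}M\le\min_{A_i}M+\tau_i+e_i .$$

It follows that $n$ times the left side of (19) is at most

$$C+\sum_i\{n\epsilon_i^2/\tau_i+n_{i+1}(\tau_i+\epsilon_i)\}\le C+C\sum_i\epsilon_i(nn_i)^{1/2},$$

the sums being over the completed stages. Since $\gamma\le\frac12$, each term is at most $C(\log n)^2n^{1-\gamma}$. There are at most $\log_2n$ terms, and (19) follows.
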